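\documentclass[reprint,aps,prl,twocolumn]{revtex4-1}
\usepackage{amssymb,amsmath,amsfonts,amsthm,hyperref}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\worm}{\mathcal{W}}
\newcommand{\rel}{t_{\mathrm{rel}}}
\newcommand{\tint}{\tau_{\mathrm{int}}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conn}{\leftrightarrow}
\newcommand{\symdif}{\triangle}

\begin{document}

\title{The worm algorithm for the critical square-lattice Ising model is subdiffusive}
\author{Claude}
\date{Autonomous unpublished manuscript}

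\begin{abstract}
We study the stationary Prokofiev-Svistunov worm algorithm for the zero-field Ising ferromagnet on the $L\times L$ torus. We prove that at
the critical point the end-to-end vector of the worm is subdiffusive by a power of time, whereas at each fixed lower temperature its lowest
Fourier mode moves diffusively. Consequently, at criticality, the relaxation time and the cost of the standard susceptibility estimator are
at least of order $L^{2+\epsilon}$, for a non-explicit $\epsilon>0$. The dynamic critical exponent is therefore positive, and the Li-Sokal
bound is not sharp.
\end{abstract}
\maketitle

Near a continuous phase transition, the value of a Markov-chain Monte Carlo algorithm is largely decided by how severely it suffers from
critical slowing-down~\cite{Sokal97}. For the Ising model, one successful remedy is the cluster algorithm of Swendsen and Wang~\cite{SW87}.
Another is the \emph{worm} algorithm of Prokofiev and Svistunov (PS)~\cite{PS01}, in which two defects wander through the lattice and
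rewrite a high-temperature graph as they go.

Collevecchio, Garoni, Hyndman and Tokarev~\cite{CGHT} proved that the PS algorithm mixes in polynomial time on every connected graph, at
every temperature. Related path arguments have since given polynomial bounds for random-cluster dynamics~\cite{GJ18,FGZ26}. Lower bounds
are scarcer. The best one we know for the PS algorithm is of Li-Sokal type~\cite{LS89,DGS07}: the relaxation time is at least of the order
of the volume times the specific heat. On the critical $L\times L$ torus this gives $L^2\log L$ steps, or only $\log L$ sweeps. The
simulations of Deng, Garoni and Sokal~\cite{DGS07} suggested $L^{z_{\exp}}$ sweeps, with $z_{\exp}$ between about $0.34$ and $0.38$, but
left $\log^2L$ as a possibility.

Behind this lies a more elementary question: does the worm diffuse? Its endpoints move by nearest-neighbour steps, and every proposed step
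is accepted with probability bounded away from zero. Their equilibrium weight varies only as a small power of their separation. If the bonds
equilibrated instantly, the endpoints would therefore diffuse. The autocorrelation functions measured in~\cite{DGS07} depart from this
picture, and anomalous motion of defects has been seen numerically in frustrated magnets and dimer models~\cite{RDD21,CHM25}. We know of no
rigorous result on the question.

In this Letter we answer it on the square-lattice torus. The stationary worm diffuses below the critical temperature, but at the critical
point it is subdiffusive by a power of time. It follows that $z_{\exp}>0$, which excludes every polylogarithmic law.

The closest precedent is Kesten's theorem that random walk on the planar incipient infinite cluster is subdiffusive~\cite{Kesten86b}, and
its strengthening by Ganguly and Lee~\cite{GL22}. Those proofs use the thin backbone of a fixed cluster. The worm is not confined to a
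fixed cluster, since it can cross any edge and alters each edge that it crosses, so a different argument is needed.

Let $G=(V,E)$ be the torus $\ZZ_L^2$ with $L\ge3$, and put $n=|V|$ and $m=|E|$. Let $x=\tanh\beta$, whose critical value is
$x_c=\sqrt2-1$. As in~\cite{CGHT}, $\partial A$ is the set of odd vertices of $A\subseteq E$, and $\C_W=\{A:\partial A=W\}$. We write $\C_0$
for $\C_\emptyset$ and $\C_{uv}$ for $\C_{\{u\}\symdif\{v\}}$, so that $\C_{uu}=\C_0$. With $\lambda(A)=x^{|A|}$, the high-temperature
expansion gives
\begin{equation}
  \langle\sigma_u\sigma_v\rangle=\frac{\lambda(\C_{uv})}{\lambda(\C_0)},\qquad \lambda(\C_W)\le\lambda(\C_0).
  \label{HT}
\end{equation}
Give each triple $(A,u,v)$ with $A\in\C_{uv}$ a probability proportional to $x^{|A|}$. The marginal of $A$ on
$\worm=\bigcup_{u,v}\C_{uv}$ is the PS measure, and we denote both laws by $\pi$. The chain of~\cite{CGHT} is reversible with respect to
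$\pi$, and on the torus its transitions are as follows.

\begin{algorithm}[PS algorithm]\hspace{\fill}
  \label{PS}
  \begin{algorithmic}
    \STATE Draw $u$ uniformly from $\partial A$, or from $V$ if $\partial A=\emptyset$
    \STATE Draw $u'$ uniformly from the neighbours of $u$
    \IF{$uu'\in A$}
    \STATE Delete $uu'$ with probability $1/2$
    \ELSE
    \STATE Insert $uu'$ with probability $x/2$
    \ENDIF
  \end{algorithmic}
\end{algorithm}

Let $P$ be the transition matrix, $\rel$ its inverse spectral gap, and $(X_t)$ the chain started from $\pi$. For an observable $f$, let
$\rho_f(t)$ be the normalized autocorrelation function, and set
\begin{align*}
  \tint(f)&=\tfrac12+\textstyle\sum_{t\ge1}\rho_f(t),\\
  M_f(t)&=\EE\big[(f(X_t)-f(X_0))^2\big].
\end{align*}

A state determines the end-to-end vector $z=u-v$ up to sign. We call a function $g$ on the flat torus $(\RR/L\ZZ)^2$ a \emph{coordinate} if
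it is even and $1$-Lipschitz, and we regard it as the observable $g(z)$. One example is the Euclidean end-to-end distance $|z|$. Another is
$g_L=L\sF/2\pi$, where
$$
\sF=\tfrac12\big[\cos(2\pi z_1/L)+\cos(2\pi z_2/L)\big]
$$
is the observable used in~\cite{DGS07} to estimate the correlation length.

Our main theorem concerns the critical point.

\begin{theorem}\label{critical}
  There exist $\epsilon,c,C>0$ such that, for $x=x_c$, all $L\ge3$, all $t\ge1$ and every coordinate $g$,
  \begin{equation}
    M_g(t)\le C\,t^{2/(2+\epsilon)}.
    \label{subdiffusive}
  \end{equation}
  Moreover, $\rel\ge\tint(\sF)\ge c\,L^{2+\epsilon}$.
\end{theorem}

\noindent The lower bound passes to the mixing time by the usual comparison~\cite{LPW09}. The second theorem shows that the anomaly
disappears throughout the ordered phase.

\begin{theorem}\label{ordered}
  For each $x\in(x_c,1)$ there exist $c,C>0$ such that, for all $L\ge3$ and $1\le t\le L^2$,
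  $$
  c\,t\le M_{g_L}(t)\le t,\qquad c\,L^2\le\tint(\sF)\le C L^2.
  $$
\end{theorem}

\noindent For fixed $x<x_c$, exponential decay of correlations binds the endpoints together, and $M_g(t)$ is bounded uniformly in $t$ and $L$.

The idea behind Theorem~\ref{critical} is to locate an endpoint by looking at its surroundings. At criticality, the bonds at distance $\ell$
from an endpoint carry some information about its position, and this remains true however large $\ell$ is. Those bonds do not change when
the endpoint takes a step. Blending the true position with a guess based on them reduces the mean-square step by a constant factor, and
repeating this at every scale gains a power. The resulting function plays the role of the corrector in the theory of reversible walks in
random media~\cite{KV86}.

We first collect some standard tools. Below, $c$ and $C$ are positive constants which may change from line to line but never depend on $L$
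or on any other length scale, and $\asymp$ means equality up to such constants. Let $\sE(f)=\langle f,(1-P)f\rangle_\pi$. If
$(A,u,v)\sim\pi$ and $u'$ is a uniform neighbour of $u$, then Alg.~\ref{PS} gives
\begin{equation}
  \frac x4\le\frac{\sE(f)}{\EE[(f(A\symdif uu')-f(A))^2]}\le\frac14
  \label{dirichlet}
\end{equation}
for nonconstant $f$. The chain is lazy, so its spectrum lies in $[0,1]$. Hence $\rho_f$ is nonnegative, nonincreasing and convex, and
$\tint(f)\le\rel$. The spectral theorem also gives
\begin{gather}
  M_f(t)=2\var(f)\,[1-\rho_f(t)]\le2t\,\sE(f),
  \label{msd}\\
  \var(f)\sum_{t\ge0}\rho_f(t)=\sup_{\Phi}\frac{\cov(f,\Phi)^2}{\sE(\Phi)},
  \label{variational}
\end{gather}
where the supremum is over nonconstant observables.

Let $\phi$ be the random-cluster measure on $G$, which gives $\omega\subseteq E$ a weight $[2x/(1-x)]^{|\omega|}2^{k(\omega)}$, with
$k(\omega)$ the number of components. Edges of $\omega$ are called open. Take $(A,u,v)\sim\pi$, let $\eta$ contain each edge independently
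with probability $x$, and put $\omega=A\cup\eta$. Then
\begin{equation}
  \PP(\omega,u,v)\propto\phi(\omega)\,\one(u\conn v\text{ in }\omega).
  \label{lift}
\end{equation}
This is the Grimmett-Janson coupling~\cite{GJ09} with two sources; see~\cite{GJ18} and~\cite[Lemma~16]{FGZ26}. Indeed, each
$A\in\C_{uv}$ contained in $\omega$ contributes $x^{|\omega|}(1-x)^{m-|\omega|}$. There are $2^{|\omega|-n+k(\omega)}$ such sets if
$u\conn v$, and none otherwise. In particular $\langle\sigma_u\sigma_v\rangle=\phi(u\conn v)$. We use freely the FKG inequality, the
domain Markov property and monotonicity in boundary conditions~\cite{Grimmett06}.

Let $\Lambda_s$ be the set of vertices within sup-distance $s$ of the origin. Let $\partial\Lambda_s=\Lambda_s\setminus\Lambda_{s-1}$, and
let $E_s$ be the set of edges with both ends in $\Lambda_s$. Whenever $\Lambda_s\ne V$, this is a planar box. Write $O(s,s')$ for the event
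that an open circuit in $\Lambda_{s'}\setminus\Lambda_s$ surrounds the origin.

Until Theorem~\ref{critical} is proved we take $x=x_c$. We need three known facts.

(R) For a rectangle whose aspect ratio lies in a fixed compact subset of $(0,\infty)$, the probability of an open crossing between two given
opposite sides lies in $[c,1-c]$, under any boundary condition~\cite[Theorem~1]{DHN11}. By FKG, for $s\ge2$ the event $O(s,2s)$ then has
probability at least $c$, given any configuration off that annulus.

(M) If $s\ge2$ and an event $H$ is determined by $E_s$, its probabilities under any two boundary conditions on $\Lambda_{2s}$ differ by at
most a factor $C$~\cite{DHN11,DST17}. Thus, if $\Lambda_{2s}\ne V$, then $\phi(H\cap H')\asymp\phi(H)\phi(H')$ for all $H'$ determined by
$E\setminus E_{2s}$.

(A) In the plane, the probability that $0\conn\partial\Lambda_s$ is $\asymp s^{-1/8}$~\cite[Sec.~5]{DHN11}; see also~\cite{Wu66}.

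Fact (M) transfers (A) to the torus. Applying it around both $0$ and $z$, with (M) for the upper bound and with (R) and FKG for the lower
bound, gives $\phi(0\conn z)\asymp(1+|z|)^{-1/4}$. Therefore, for all $y\in V$ and $r\ge1$,
\begin{equation}
  \pi(z=y)\ge cL^{-2},\qquad \pi(|z|\le r)\le Cr^{7/4}\pi(\C_0).
  \label{statics}
\end{equation}

By~\eqref{lift}, the environment seen from one endpoint, when the other is far away, has a law of the following kind. An \emph{$R$-arm law}
is a probability measure
$$
\nu(\omega)\propto\phi(\omega)h(\omega),\qquad h(\omega)=\sum_{v}w(v)\,\one(0\conn v),
$$
where $w\ge0$ is not identically zero, vanishes on $\Lambda_R$, and is invariant under the quarter turn $\theta$ about the origin. Note
that $h$ is increasing, $\nu$ is $\theta$-invariant, and $\Lambda_R\neq V$.

The first lemma says that such a law forgets what happens near the origin. The argument adapts Kesten's construction of the incipient
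infinite cluster~\cite{Kesten86a}.

\begin{lemma}\label{forget}
  There exist $C,\alpha>0$ with the following property. Let $\nu$ be an $R$-arm law, let $2\le s\le s'\le R$, and let $H$ be a function of
  the edges outside $E_{s'}$ with $|H|\le1$. Then every configuration $\xi$ on $E_s$ with $\nu(\xi)>0$ satisfies
  $$
  |\nu(H\mid\xi)-\nu(H)|\le C(s/s')^{\alpha}.
  $$
\end{lemma}

\begin{proof}
  Let $o_s$ be the maximum minus the minimum of $\nu(H\mid\xi)$ over such $\xi$. Since $o_s\le2$, it suffices to show that
  $o_s\le(1-c)o_{8s}$ whenever $8s\le s'$.

  On the event $O=O(4s,8s)$, let $\Gamma$ be the outermost circuit realizing it. The event $\{\Gamma=\gamma\}$ does not involve the edges
  inside $\gamma$. On this event, $h$ is the product of $\one(0\conn\gamma)$ and a function of the edges outside $\gamma$. So under
  $\nu(\cdot\mid\Gamma=\gamma)$ the inside and the outside are independent, and the inside has law $\phi_\gamma(\cdot\mid0\conn\gamma)$,
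  where $\phi_\gamma=\phi(\cdot\mid\gamma\text{ open})$.

  We claim that
  \begin{equation}
    \phi_\gamma(\xi,\,0\conn\gamma)\asymp\phi(\xi,\,0\conn\partial\Lambda_{2s}).
    \label{quasi}
  \end{equation}
  By (M), we may replace $\phi$ by $\phi_\gamma$ on the right, and the upper bound is then trivial. For the lower bound, observe that
  $0\conn\gamma$ holds as soon as $0\conn\partial\Lambda_{2s}$, the event $O(s,2s)$ occurs, and $[s+1,8s]\times[-s,s]$ is crossed
  horizontally. Each of the last two events has probability at least $c$ under $\phi(\cdot\mid\xi)$ by (R), and hence also under
  $\phi_\gamma(\cdot\mid\xi)$. The FKG inequality for the latter measure proves~\eqref{quasi}.

  The right side of~\eqref{quasi} does not depend on $\gamma$, so $\nu(\xi\mid\Gamma=\gamma)\ge c\,\nu(\xi\mid O)$. Also
  $\nu(O\mid\xi)\ge\phi(O\mid\xi)\ge c$, by FKG and (R). Bayes' rule now gives a constant $c'>0$ such that
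  $$
  \nu(\Gamma=\gamma\mid\xi)\ge c'\,\nu(\Gamma=\gamma\mid O)
  $$
  for all $\gamma$ and $\xi$. The conditional independence gives $\nu(H\mid\xi,\Gamma=\gamma)=\nu(H\mid\Gamma=\gamma)$. Hence
  $\nu(H\mid\xi)$ equals $c'\nu(H\mid O)$ plus $1-c'$ times an average of conditional expectations of $H$ given configurations on $E_{8s}$.
  Thus $o_s\le(1-c')o_{8s}$.
\end{proof}

We next find an event which detects the endpoint without examining the edges near it. Let $N\ge8$ be a power of $2$, and let $\ell$ be a
positive multiple of $16$. Let $Y$ be the event that neither of the rectangles
$$
[-N\ell,N\ell]\times[2\ell,3\ell],\qquad[-N\ell,N\ell]\times[-3\ell,-2\ell]
$$
contains an open path joining its long sides, and let $Y_y$ be the translate of $Y$ by $y$. The event describes a long corridor with
impassable walls. An endpoint is unlikely to lie in the middle of such a corridor, since its cluster has to get out.

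\begin{lemma}\label{detect}
  One can choose $N$ and $c_0>0$ so that, for every such $\ell$, every $R$-arm law $\nu$ with $R\ge10N\ell$, and every $y\in\Lambda_\ell$,
  $$
  \nu(Y_{y+5N\ell e_1})-\nu(Y_y)\ge c_0,\qquad e_1=(1,0).
  $$
\end{lemma}

\begin{proof}
  In this proof, $c$ and $C$ do not depend on $N$. Consider the disjoint blocks $y+[j\ell,(j+1)\ell]\times[-3\ell,3\ell]$ for
  $j=2,4,\ldots,N-2$, and their mirror images to the left of $y$. Let $Z$ be the event that all the right blocks, or all the left blocks,
  are crossed horizontally. By (R), $\phi(Z)\le Ce^{-cN}$. Since $Z$ is increasing and $Y_y$ is decreasing,
  $\phi(Y_y\cap Z)\le Ce^{-cN}\phi(Y)$.

  Fix $v\notin\Lambda_R$. On $Y_y\setminus Z$, the origin is enclosed by the two walls and by an uncrossed block on each side, so it is not
  connected to $v$. The event $Y_y\cap Z$ is determined by $E_{2N\ell}\setminus E_{\ell/2}$. Two applications of (M) therefore give
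  $$
  \phi(Y_y,\,0\conn v)\le Ce^{-cN}\phi(Y)\,q_v,
  $$
  where $q_v=\phi(0\conn\partial\Lambda_{\ell/4})\,\phi(\Lambda_{4N\ell}\conn v)$.

  The two connections in $q_v$ are joined to each other if we add the circuits $O(s,2s)$ for $s=\ell/8,\ell/4,\ldots,4N\ell$, and
  horizontal crossings of $[s,4s]\times[-s,s]$ for $s=\ell/8,\ell/4,\ldots,2N\ell$. These are $O(\log N)$ increasing events, so FKG and (R)
  give $\phi(0\conn v)\ge N^{-C}q_v$. Summing against $w(v)$, we obtain
  \begin{equation}
    \nu(Y_y)\le CN^Ce^{-cN}\phi(Y).
    \label{near}
  \end{equation}

  Now let $y'=y+5N\ell e_1$. The box $y'+\Lambda_{4N\ell}$ lies in $\Lambda_R$ and avoids the origin. By FKG and (R), the translate of
  $O(2N\ell,4N\ell)$ by $y'$ has $\nu$-probability at least $c$. Condition on the outermost circuit $\gamma$ realizing it. Then $h$ does not
  depend on the edges inside $\gamma$, so those edges have law $\phi_\gamma$. By (M), $\phi_\gamma(Y_{y'})\ge c\,\phi(Y)$. Hence
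  $\nu(Y_{y'})\ge c\,\phi(Y)$.

  Fix $N$ so large that the right side of~\eqref{near} is at most half of this lower bound. For this $N$, (R) bounds $\phi(Y)$ away from
  zero uniformly in $\ell$.
\end{proof}

From now on $N$ is fixed. We use the events $Y_y$ to build a random vector field on $\RR^2$, extending $\omega$ periodically to $\ZZ^2$. Fix
a smooth $b:\RR\to[0,1]$ which is supported in $[-\frac12,\frac12]$ and equals $1$ on $[-\frac14,\frac14]$. For $a\in\RR^2$, define
\begin{align*}
  \psi(t_1,t_2)&=b(t_2)\int_{t_1-5N}^{t_1}b(s)\,ds,\\
  f_\ell^\omega(a)&=\frac1\ell\sum_{y\in\ZZ^2}\psi\Big(\frac{y-a}{\ell}\Big)\one_{Y_y}(\omega),\\
  Q_\ell^\omega(a)&=\sum_{i=0}^3f_\ell^{\theta^{-i}\omega}(\theta^{-i}a)\,\theta^ie_1.
\end{align*}
The field $Q_\ell$ is unchanged if $\omega$ and $a$ are translated by the same lattice vector. It has three further properties.

(Q1) There is a constant $C_1$ such that $|Q_\ell|\le C_1\ell$, the Jacobian satisfies $\|DQ_\ell\|\le C_1$, and $DQ_\ell$ is
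$(C_1/\ell)$-Lipschitz. This holds because the sum defining $f_\ell$ has $O(\ell^2)$ nonzero terms.

(Q2) For $|a|\le\ell/4$, the value $Q_\ell(a)$ is determined by $E_{7N\ell}\setminus E_\ell$. Indeed, the contributing $y$ satisfy
$|y_2|\le3\ell/4$ and $|y_1|\le(5N+1)\ell$.

(Q3) If $\nu$ is an $R$-arm law with $R\ge10N\ell$, then for all $d\in\RR^2$,
$$
\nu\big(d\cdot DQ_\ell(0)\,d\big)\ge\tfrac12c_0|d|^2.
$$
To see this, let $\mu=\nu(\nabla f_\ell(0))$. Differentiation gives
$$
\partial_1f_\ell(0)=\frac1{\ell^2}\sum_yb\Big(\frac{y_1}\ell\Big)b\Big(\frac{y_2}\ell\Big)
\big[\one_{Y_{y+5N\ell e_1}}-\one_{Y_y}\big],
$$
so $\mu\cdot e_1\ge c_0/4$ by Lemma~\ref{detect}. Since $\nu$ is $\theta$-invariant, the left side of (Q3) equals
$$
\sum_{i=0}^3(\mu\cdot\theta^{-i}d)(e_1\cdot\theta^{-i}d)=2(\mu\cdot e_1)|d|^2.
$$

A small displacement along $-Q_\ell$ thus contracts the neighbourhood of the endpoint, on average. We compose such displacements, starting
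from the smallest scale. Put $\kappa=\min\{1/C_1,\,c_0/(4C_1^2)\}$ and $\ell_j=K^j$, where $K\ge7N$ is a multiple of $16$ to be chosen.
Define $T_0(a)=a$ and
$$
T_j^\omega(a)=T_{j-1}^\omega(a)-\kappa\,Q_{\ell_j}^\omega\big(T_{j-1}^\omega(a)\big).
$$
By (Q1), $|T_j(a)-a|\le\ell_1+\cdots+\ell_j\le2\ell_j-1$. If $e$ is a unit lattice vector, it follows that $T_{j-1}(0)$ and $T_{j-1}(e)$
have norm at most $2\ell_{j-1}\le\ell_j/4$. By (Q2) and induction,
\begin{equation}
  T_j(0),\ T_j(e)\ \text{ are determined by }E_{7N\ell_j}\setminus E_K.
  \label{local}
\end{equation}

\begin{lemma}\label{contract}
  One can choose $K$ and $\epsilon>0$ so that, for every $k\ge1$, every $R$-arm law $\nu$ with $R\ge10N\ell_k$, and every unit lattice
  vector $e$,
  $$
  \nu\big(|T_k(e)-T_k(0)|^2\big)\le\ell_k^{-\epsilon}.
  $$
\end{lemma}

\begin{proof}
  Let $d_j=T_j(e)-T_j(0)$, and fix $1\le j\le k$. Then $d_j=(1-\kappa J)d_{j-1}$, where $J$ is the average of $DQ_{\ell_j}$ over the
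  segment from $T_{j-1}(0)$ to $T_{j-1}(e)$. By (Q1), $\|J\|\le C_1$ and $\|J-DQ_{\ell_j}(0)\|\le2C_1/K$. Hence
  \begin{multline*}
    |d_j|^2\le\big(1+\kappa^2C_1^2+4\kappa C_1/K\big)|d_{j-1}|^2\\
    -2\kappa\,d_{j-1}\cdot DQ_{\ell_j}(0)\,d_{j-1}.
  \end{multline*}
  Condition on the configuration $\xi$ on $E_{7N\ell_{j-1}}$. This fixes $d_{j-1}$ by~\eqref{local}, while $DQ_{\ell_j}(0)$ involves only
  edges outside $E_{\ell_j}$. Lemma~\ref{forget} and (Q3) give
  \begin{multline*}
    \nu(|d_j|^2\mid\xi)\le|d_{j-1}|^2\Big[1-\kappa c_0+\kappa^2C_1^2\\
    +\kappa C_1\big(4/K+2C(7N/K)^\alpha\big)\Big].
  \end{multline*}
  We have $\kappa^2C_1^2\le\kappa c_0/4$, so for $K$ large the bracket is at most $1-\kappa c_0/2$. Define $\epsilon$ by
  $K^{-\epsilon}=1-\kappa c_0/2$, and iterate from $|d_0|=1$.
\end{proof}

We can now return to the dynamics. Evaluating a coordinate at the displaced endpoints changes it only slightly, but makes it much slower.

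\begin{lemma}\label{test}
  Let $1\le r<r'\le\infty$. Let $g$ be a coordinate which is constant on $\{|z|\le r\}$ and constant on $\{|z|\ge r'\}$. There is an
  observable $\Phi$ such that each $\Phi(A)$ is an average of values taken by $g$ within distance $r$ of the end-to-end vector of $A$, and
  $$
  \sE(\Phi)\le Cr^{-\epsilon}\,\pi(|z|\le r+r').
  $$
\end{lemma}

\begin{proof}
  If $r<20NK$, take $\Phi=g$. Otherwise let $k\ge1$ be the largest integer with $20N\ell_k\le r$, and put $R=10N\ell_k$. For
  $A\in\C_{uv}$, define
  $$
  \Phi(A)=\EE_\eta\,g\big(T_k^{A\cup\eta}(u)-T_k^{A\cup\eta}(v)\big).
  $$
  The map $T_k$ descends to the flat torus. The expression is symmetric in $u,v$ because $g$ is even, and it equals $g(0)$ when $u=v$. So
  $\Phi$ is a function of $A$ alone. The argument of $g$ is within $4\ell_k\le r$ of $u-v$.

  Compare $\Phi(A)$ with $\Phi(A\symdif uu')$, using the same $\eta$ for both. Both arguments of $g$ lie within $5\ell_k$ of $u-v$. Since
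  $\sqrt2R+5\ell_k\le r$, the two values agree unless $u-v$ belongs to
  $$
  U=\{z\in V\setminus\Lambda_R:\ |z|\le r+r'\}.
  $$
  Suppose that it does, and write $\omega=A\cup\eta$. By~\eqref{local} and translation covariance, none of $T_k(u)$, $T_k(u')$, $T_k(v)$
  depends on the state of the edge $uu'$. Jensen's inequality then gives
  $$
  [\Phi(A\symdif uu')-\Phi(A)]^2\le\EE_\eta|T_k^\omega(u')-T_k^\omega(u)|^2.
  $$
  Condition on $u$, on $u'$ and on the event $u-v\in U$. By~\eqref{lift}, the configuration $\omega$ seen from $u$ has the $R$-arm law with
  $w=\one_U$. So~\eqref{dirichlet} and Lemma~\ref{contract} give $\sE(\Phi)\le\pi(z\in U)\,\ell_k^{-\epsilon}$. Finally,
  $\ell_k>r/(20NK)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{critical}]
  We may assume $g(0)=0$. Let $r=t^{1/(2+\epsilon)}$. The function $\operatorname{sgn}(g)(|g|-r)_+$ is a coordinate, vanishes on
  $\{|z|\le r\}$, and differs from $g$ by at most $r$. Applying Lemma~\ref{test} to it with $r'=\infty$ gives $\Phi$ with $|\Phi-g|\le2r$
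  and $\sE(\Phi)\le Cr^{-\epsilon}$. By~\eqref{msd},
  $$
  M_g(t)\le2M_\Phi(t)+32r^2\le Ctr^{-\epsilon}+32r^2,
  $$
  which is~\eqref{subdiffusive}.

  By~\eqref{statics}, the law of $z$ dominates a constant multiple of the uniform law, so $\var(g_L)\ge cL^2$. Then~\eqref{subdiffusive}
  and~\eqref{msd} give $1-\rho_\sF(t)\le CL^{-2}t^{2/(2+\epsilon)}$. Hence $\rho_\sF(t)\ge1/2$ for all $t\le cL^{2+\epsilon}$. As
  $\rho_\sF\ge0$, the bound on $\tint(\sF)$ follows.
\end{proof}

We turn to the ordered phase. Fix $x\in(x_c,1)$, and allow constants to depend on $x$. The dual random-cluster model is subcritical. In a
subcritical box of radius $k$, the probability that the centre is connected to the boundary is at most $e^{-ck}$, even with wired boundary
conditions~\cite{DRT19}. By duality, an open crossing of a rectangle of size $k$ and bounded aspect ratio therefore fails with probability
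at most $Ce^{-ck}$. The same decay, and FKG applied to crossings at all dyadic scales, give
\begin{equation}
  \phi\big(O(1,k)^c\big)\le Ce^{-ck},\qquad \langle\sigma_u\sigma_v\rangle\ge c,
  \label{supercritical}
\end{equation}
for $2\le k\le L/4$ and all $u,v\in V$.

Let $\pi_{uv}$ be $\lambda$ normalized on $\C_{uv}$. For an observable $\Phi$, put
$$
D_{yv}=\sum_{y'\sim y}\pi_{yv}\big([\Phi(A\symdif yy')-\Phi(A)]^2\big).
$$
The next lemma shows that an endpoint can be moved one step, together with its equilibrium environment, at bounded cost. The proof combines
the path unwinding of~\cite{JS93,CGHT} with the switching principle for double random currents~\cite{switching}.

\begin{lemma}\label{transport}
  For every $\Phi$, every edge $uu'$ and every $v\in V$,
  $$
  [\pi_{uv}(\Phi)-\pi_{u'v}(\Phi)]^2\le C\sum_{y\in V}e^{-c|y-u|}D_{yv}.
  $$
\end{lemma}

\begin{proof}
  Place the origin at $u$. Sample $I\sim\pi_{uv}$ and $F\sim\pi_{u'v}$ independently. Form $\zeta$ from $I\cup F$ by adding each remaining
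  edge independently with probability $x^2$. A triple with $I\cup F\subseteq\zeta$ then has probability
  \begin{equation}
    \frac{x^{2|\zeta|-|I\symdif F|}(1-x^2)^{m-|\zeta|}}{\lambda(\C_{uv})\,\lambda(\C_{u'v})}.
    \label{double}
  \end{equation}
  The numerator sums over $\zeta$ to $x^{|I|+|F|}$. It is unchanged by \emph{switching} a set $B\subseteq\zeta$, that is, by replacing
  $(I,F)$ with $(I\symdif B,F\symdif B)$. By~\eqref{HT} and~\eqref{supercritical}, the denominator is $\asymp\lambda(\C_0)^2$.

  Since $\partial(I\symdif F)=\{u,u'\}$, there is a simple path from $u$ to $u'$ in $\zeta$. By a fixed rule depending only on $\zeta$,
  choose such a path $\gamma$ lying in the smallest possible $\Lambda_k$. Switching $\gamma$ is a weight-preserving bijection onto the
  triples with $I\in\C_{u'v}$ and $F\in\C_{uv}$. Hence $I\symdif\gamma\sim\pi_{u'v}$.

  Let $H_{yy'}$ be the event that $\gamma$ steps from $y$ to $y'$. On this event, switch only the part of $\gamma$ from $u$ to $y$. This
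  operation is injective. It sends $I$ to some $I_y\in\C_{yv}$, and it sends $F$ into a set $\C_W$ which depends only on $u,u',v,y$. So
  $$
  \PP(H_{yy'},\,I_y=A)\le\frac{x^{|A|}\lambda(\C_W)}{\lambda(\C_{uv})\lambda(\C_{u'v})}\le C\,\pi_{yv}(A),
  $$
  by~\eqref{HT}. Telescoping $\Phi(I\symdif\gamma)-\Phi(I)$ along $\gamma$ and applying Cauchy-Schwarz to each term, we get
  \begin{equation}
    |\pi_{uv}(\Phi)-\pi_{u'v}(\Phi)|\le C\sum_y\sqrt{\PP(y\in\gamma)\,D_{yv}}.
    \label{telescope}
  \end{equation}

  It remains to localize $\gamma$. Let $2\le k\le L/4$. If $\zeta\in O(1,k)$, any path from $u$ to $u'$ which leaves $\Lambda_k$ can be
  rerouted along the circuit, so $\gamma$ stays in $\Lambda_k$. Let $\PP_0$ be the analogue of~\eqref{double} with $I,F\in\C_0$. Switching a
  path from $u$ to $v$ chosen from $\zeta$ maps our triples injectively to triples with $I\in\C_0$ and $F\in\C_{uu'}$. The event $O(1,k)$
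  does not involve the edge $uu'$, and replacing $F$ by $F\symdif uu'$ changes $x^{|F|}$ by a factor $x^{\pm1}$. Therefore
  $$
  \PP\big(\zeta\notin O(1,k)\big)\le C\,\PP_0\big(\zeta\notin O(1,k)\big).
  $$

  Let $p$ be a face in $[-2,2]^2$, and let $q$ be a face in $[-k-1,k+1]^2$ outside $[-k,k]^2$. There are $O(k)$ such pairs. For
  $I\in\C_0$, let $S_{pq}(I)=\pm1$ record the parity of the number of edges of $I$ crossed by a dual path from $p$ to $q$ in the larger
  square. As $I$ is even, the choice of path is immaterial. The function $S_{pq}$ is a character of the group $(\C_0,\symdif)$, so its mean
  over any subgroup is $0$ or $1$.

  Under $\PP_0$, switching shows that $I$ is uniform among the even subgraphs of $\zeta$, given $\zeta$. If $\zeta\notin O(1,k)$, then by
  planar duality some pair $p,q$ is joined in the larger square by a dual path crossing no edge of $\zeta$. For that pair the conditional
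  mean of $S_{pq}$ is $1$. Thus
  $$
  \PP_0\big(\zeta\notin O(1,k)\big)\le\sum_{p,q}\pi_{uu}(S_{pq}).
  $$
  On the other hand, the coupling behind~\eqref{lift} exhibits $\pi_{uu}$ as the law of a uniform even subgraph of $\omega\sim\phi$. If
  $\omega\in O(1,k)$, the circuit has $S_{pq}=-1$, so the conditional mean is $0$. Hence $\pi_{uu}(S_{pq})\le\phi(O(1,k)^c)$.

  Together with~\eqref{supercritical}, these bounds show that $\gamma$ leaves $\Lambda_k$ with probability at most $Cke^{-ck}$. So
  $\PP(y\in\gamma)\le Ce^{-c|y-u|}$ for all $y$. Applying Cauchy-Schwarz to~\eqref{telescope} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ordered}]
  By~\eqref{supercritical}, each ordered pair of endpoints has $\pi$-probability $\asymp L^{-4}$. So~\eqref{dirichlet} gives
  $L^{-4}\sum_{y,v}D_{yv}\le C\sE(\Phi)$. The function $\bar\Phi(u,v)=\pi_{uv}(\Phi)$ on $\ZZ_L^4$ is symmetric in $u$ and $v$. The
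  Poincar\'e inequality for simple random walk on $\ZZ_L^4$ and Lemma~\ref{transport} give
  \begin{align*}
    \var(\bar\Phi)&\le CL^{-2}\sum_{u\sim u'}\sum_v[\bar\Phi(u,v)-\bar\Phi(u',v)]^2\\
    &\le CL^2\sE(\Phi).
  \end{align*}
  Since $\sF$ depends only on the endpoints,
  $$
  \cov(\sF,\Phi)^2=\cov(\sF,\bar\Phi)^2\le CL^2\var(\sF)\,\sE(\Phi).
  $$
  By~\eqref{variational}, $\sum_{t\ge0}\rho_\sF(t)\le CL^2$, which is the upper bound on $\tint(\sF)$.

  As $\rho_\sF$ is nonincreasing, $\rho_\sF(t_0)\le1/2$ for some integer $t_0$ with $L^2\le t_0\le CL^2$. Convexity gives
  $1-\rho_\sF(t)\ge t/(2t_0)$ for $t\le t_0$. Since $\var(g_L)\asymp L^2$, \eqref{msd} yields $M_{g_L}(t)\ge ct$ for $t\le L^2$. Finally,
  one step changes $g_L$ by at most $1$, so~\eqref{dirichlet} and~\eqref{msd} give $M_{g_L}(t)\le t$. This forces $\rho_\sF(t)\ge1/2$ for
  $t\le cL^2$, and hence $\tint(\sF)\ge cL^2$.
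\end{proof}

The slow motion of the critical worm has consequences for the susceptibility, which equals $\beta/\pi(\C_0)$~\cite{CGHT}. The standard
estimator of $\pi(\C_0)$ is the sample mean $\bar\sD_T$ of $\sD=\one_{\C_0}$ over $T$ steps. Assuming instant equilibration of the bonds,
Ref.~\cite{DGS07} predicted that $\rho_\sD(t)$ decays in infinite volume as $t^{-s}$ with $s=7/8$, but measured $s\approx0.75$.

\begin{corollary}\label{susceptibility}
  Let $x=x_c$, and let $\epsilon$ be as in Theorem~\ref{critical}. There is $c>0$ such that, for all $L\ge3$, the stationary chain satisfies
  \begin{equation}
    \lim_{T\to\infty}\frac{T\var(\bar\sD_T)}{\pi(\C_0)^2}\ge c\,L^{2+\epsilon},
    \label{cost}
  \end{equation}
  and, for all $T\ge1$,
  \begin{equation}
    \frac1T\sum_{t=0}^{T-1}\PP(X_t\in\C_0\mid X_0\in\C_0)\ge c\,T^{-7/(8+4\epsilon)}.
    \label{return}
  \end{equation}
\end{corollary}

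\noindent As $L\to\infty$, the conditional probability in~\eqref{return} differs from $\rho_\sD(t)$ by $o(1)$. So the exponent $s$, if it
exists, is strictly less than $7/8$.

\begin{proof}
  For~\eqref{cost} we may take $L$ large. Let $r$ be a quarter of the mean of $|z|$, so that $r\ge cL$ by~\eqref{statics}. Apply
  Lemma~\ref{test} to $g=(|z|-r)_+$. Then $\Phi=0$ on $\C_0$ and $\Phi\ge|z|-2r$ everywhere, so $|\cov(\sD,\Phi)|\ge2r\,\pi(\C_0)$. The
  limit of $T\var(\bar\sD_T)$ is $2\tint(\sD)\var(\sD)$. By~\eqref{variational} this is at least $\cov(\sD,\Phi)^2/\sE(\Phi)$,
  and~\eqref{cost} follows.

  For~\eqref{return}, let $r=T^{1/(2+\epsilon)}$, and apply Lemma~\ref{test} to $g=\min\{r,(2r-|z|)_+\}$ with $r'=2r$. Then
  $0\le\Phi\le r$, with $\Phi=r$ on $\C_0$ and $\Phi=0$ when $|z|>3r$. For $\mu\in[0,1]$, the bound $\mu^T\le[1+T(1-\mu)]^{-1}$ gives
  $\sum_{t<T}\mu^t\ge(T^{-1}+1-\mu)^{-1}$. The spectral theorem and Cauchy-Schwarz therefore give
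  \begin{align*}
    \sum_{t<T}\langle\sD,P^t\sD\rangle_\pi
    &\ge\frac{\langle\sD,\Phi\rangle_\pi^2}{T^{-1}\pi(\Phi^2)+\sE(\Phi)}\\
    &\ge\frac{c\,T\,\pi(\C_0)^2}{\pi(|z|\le3r)}.
  \end{align*}
  Divide by $T\pi(\C_0)$ and use~\eqref{statics}.
\end{proof}

Two comments are in order. First, reweighting the endpoints cannot restore diffusion. Suppose that $\pi$ is multiplied by a positive
$\theta$-invariant function of $z$, and that the same proposals are accepted by any rule satisfying detailed balance. In the proof
of~\eqref{subdiffusive}, this only alters the function $w$ in the arm law, and replaces the upper bound $1/4$ in~\eqref{dirichlet} by
$1/2$. So~\eqref{subdiffusive} holds for all such algorithms, with the same $\epsilon$. This covers reweightings designed to flatten the
histogram of $z$, as proposed by Wolff~\cite{Wolff09}, provided that they respect quarter turns.

Second, our $\epsilon$ is built from crossing constants and is certainly very small. We have not determined its optimal value. If the
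estimate $z_{\exp}\approx0.338$ from~\cite{DGS07} is substituted for $\epsilon$, the exponent in~\eqref{return} becomes $0.749$, close to the
measured value of $s$. This suggests that subdiffusion of the endpoints may account for all of the power-law slowing-down in two dimensions.
A proof would require a matching upper bound on $\rel$, which remains open.

\end{document}
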